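# The Responsibility Problem in Lipschitz Networks with Spare Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that predicts a set of $n$ points in $\mathbb R^d$ must make some output responsible for each point. With exactly $n$ outputs, this is known to force discontinuities. We ask how many outputs are needed if each must be $L$-Lipschitz on the inputs for which it is in use. For every $d\ge2$, $L\ge32$ and large $n$, the answer is $n^{1+\Theta(\sqrt d/L+d/L^2)}$, with absolute implied constants. In the plane, with $L=\sqrt2$ and $n$ a power of two, it is exactly $n^2$.

## 1 Introduction

A half turn brings a pair of points back to the same set, so two outputs that follow the points must at some moment exchange them. Zhang et al. (2020) named this the *responsibility problem*. Hayes et al. (2023) strengthened it: every map that lists the $n$ elements of a set in $n$ rows has uncountably many discontinuities.

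Later work measures the redundancy needed to restore continuity. Dym et al. (2024) construct continuous weighted frames for distinct points, of size linear in $n$. Baris (2026) computes how many open sets with continuous orderings are needed to cover the space of sets, a number that is at most $(d-1)(n-1)+1$. These counts place no limit on the Lipschitz constant.

Practical set predictors have another kind of redundancy, namely more outputs than objects (Carion et al., 2020). We determine how far the responsibility problem extends to them when the Lipschitz constant $L$ is bounded. Sorting each coordinate separately and listing all combinations gives $n^d$ outputs with $L=\sqrt d$. We know of no better earlier upper bound with $L$ independent of $n$, and of no superlinear lower bound. We show that the exponent exceeds one for every $L$, and we find the excess up to an absolute constant factor.

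The lower bound nests the rotating pair of Zhang et al. at $\log_2n$ scales. At each scale the usual measure bound for Borsuk graphs applies, and the losses multiply.

For the upper bound we first build one random output. It samples an element through ever finer noisy observations, in the spirit of stochastic localization (Eldan, 2013). Nearby sets are coupled by the Poisson functional representation of Li and El Gamal (2018). Each scale is charged to the logarithm of a ratio of ball masses, as in Fakcharoenphol et al. (2004) and Mendel and Naor (2007). We then replace the random output by a finite list that works for every set, losing only a factor $n^{o(1)}$.

## 2 The Responsibility Problem with Spare Outputs

Fix $d\ge2$, and let $\Theta$ be the collection of $n$-element subsets of Euclidean space $\mathbb R^d$. We compare sets by the bottleneck distance
$$\Delta(\theta,\theta')=\min_{\pi\colon\theta\to\theta'\text{ bijective}}\ \max_{z\in\theta}|z-\pi(z)|.$$
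The Hausdorff and normalised Wasserstein distances are at most $\Delta$, so our lower bounds hold for them too. A *marked set* is a pair $(x,\theta)$ with $x\in\theta\in\Theta$.

**Definition 1.** An *assignment* gives each marked set one of $N$ rows. It is *$L$-stable* if
$$|x-y|\le L\,\Delta(\theta,\theta')$$
whenever $(x,\theta)$ and $(y,\theta')$ get the same row. We write $N(n,d,L)$ for the least number of rows of an $L$-stable assignment.

Taking $\theta'=\theta$ shows that different elements of one set get different rows. For $N=n$ we therefore recover the maps of Hayes et al., with a Lipschitz condition.

Suppose $F\colon\Theta\to\mathbb R^{N\times d}$ has every element of $\theta$ among the rows of $F(\theta)$. If its rows are $L$-Lipschitz, it yields an $L$-stable assignment. Conversely, an $L$-stable assignment yields such an $F$ whose scalar entries are $L$-Lipschitz on all of $\Theta$, because real-valued Lipschitz functions extend with the same constant (McShane, 1934). The rows of this $F$ are $\sqrt d\,L$-Lipschitz everywhere.

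**Definition 2.** Let $\sigma(L)$ be the normalised measure of a cap of angular radius $\arccos(1/L)$ in $S^{d-1}$, and let
$$\gamma=\max\{\sqrt d/L,\ d/L^2\}.$$

We use the spherical isodiametric inequality, due to Schmidt (see Böröczky and Sagmeister, 2020). The case of the circle is elementary.

**Theorem 1.** *A closed subset of $S^{d-1}$ of angular diameter at most $2\phi<\pi$ has measure at most that of a cap of angular radius $\phi$.*

The following estimate is proved in Appendix A.

**Lemma 1.** *For $L\ge2$, $\ \sigma(L)\le2^{-1-2\gamma/5}$.*

The next two lemmas are proved in Appendix A.1.

**Lemma 2.** *For $L>1$, $\ N(n,d,L)\ge\sigma(L)^{-\lfloor\log_2n\rfloor}$.*

**Lemma 3.** *For fixed $d$ and $L\ge32$, $\ N(n,d,L)\le n^{1+10^6\gamma+o(1)}$ as $n\to\infty$.*

Together they give the main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d\ge2$, $L\ge32$ and $n\ge n_0(d,L)$,*
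$$n^{1+\gamma/3}\le N(n,d,L)\le n^{1+C\gamma}.$$

*Proof.* Lemmas 1 and 2 give $N\ge(n/2)^{1+2\gamma/5}$. Lemma 3 gives the upper bound. ∎

At one value of $L$, coordinatewise sorting is exactly optimal.

**Corollary 1.** *If $n$ is a power of two, then $N(n,2,\sqrt2)=n^2$.*

In the original setting of $n$ outputs, a Lipschitz network can be made to miss almost every element. Both corollaries are proved in Appendix A.1.

**Corollary 2.** *For each $L\ge1$ there is a constant $A$ with the following property. For every power of two $n\ge2$, there is a distribution on $n$-element subsets of the unit ball under which every $F\colon\Theta\to\mathbb R^{n\times d}$ with $L$-Lipschitz rows recovers, to within $n^{-A}$, an expected fraction at most $n^{-\gamma/10}$ of the elements.*

*Conversely, let $L\ge32$ and $n\ge n_0(d,L)$. For every distribution on $\Theta$, some $F\colon\Theta\to\mathbb R^{n\times d}$ with $L$-Lipschitz entries recovers exactly an expected fraction at least $n^{-C\gamma}$.*

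## 3 Conclusion

For a fixed Lipschitz constant, no linear number of spare outputs removes the responsibility problem. By Lemmas 1 and 2, $O(n)$ outputs force $L=\Omega(\sqrt d\log n)$. Theorem 2 shows that the excess exponent in our lower bound can be improved by at most a constant factor.

The exact exponent remains open in general. So does the sharp dependence on $d$ when unused rows must also be $L$-Lipschitz as vectors. Our construction bounds the number of outputs, but not the size of a network computing them.

## A Proofs

Balls are closed, and logarithms without a base are natural.

**Lemma 1.** *For $L\ge2$, $\ \sigma(L)\le2^{-1-2\gamma/5}$.*

*Proof.* The latitude of a uniform point of $S^{d-1}$ has density $I^{-1}\cos^{d-2}t$ on $(-\pi/2,\pi/2)$, and $\sigma(L)$ is its tail beyond $t_0=\arcsin(1/L)$. We have $I\le5/\sqrt d$, directly for $d=2$ and from $\cos t\le e^{-t^2/2}$ for $d\ge3$.

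The tail of a log-concave density is log-concave, so
$$2\sigma(L)\le e^{-2t_0/I}\le e^{-0.4\sqrt d/L}.$$
Also, $\cos(t_0+t)\le\cos t_0\cos t$ gives
$$2\sigma(L)\le\cos^{d-2}t_0\le e^{-(d-2)/(2L^2)}.$$
If $d/L^2>\sqrt d/L$, then $d\ge5$ and $(d-2)/2\ge0.3d$. In both cases $2\sigma(L)\le e^{-0.3\gamma}\le2^{-2\gamma/5}$. ∎

### A.1 Main Proofs

We begin with the lower bound. For $a\in[-1,1)$, $\tau\in(0,\frac12)$ and $v\in(S^{d-1})^k$, define
$$\theta(v)=\Big\{\sum_{i=1}^k\tau^is_iv_i:\ s\in\{1,a\}^k\Big\},\qquad x(v)=\sum_{i=1}^k\tau^iv_i.$$
The set $\theta(v)$ consists of $2^k$ distinct points of the unit ball, and it contains $x(v)$.

**Lemma 4.** *Suppose that either (i) $L'>L>1$ and $a=2/L^2-1$, or (ii) $L\ge1$, $L'=2L$ and $a=-1$. There is a $\tau$, depending only on $L$ and $L'$, with the following property. If $U\subset(S^{d-1})^k$ satisfies*
$$|x(v)-x(w)|\le L\,\Delta(\theta(v),\theta(w))+2\tau^{k+1}\qquad(v,w\in U),$$
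*then the closure of $U$ has measure at most $\sigma(L')^k$.*

*Proof.* The condition passes to the closure, so assume $U$ is closed. Let $v,w\in U$ agree before coordinate $i$, and put $\ell=|v_i-w_i|$. Match $\theta(v)$ with $\theta(w)$ by exchanging the two values of $s_i$. Since
$$|v_i-aw_i|^2=|av_i-w_i|^2=(1-a)^2+a\ell^2$$
and $\sum_{j>i}\tau^j\le2\tau^{i+1}$, we obtain
$$\ell\le L\sqrt{(1-a)^2+a\ell^2}+4(L+1)\tau.$$

At $\tau=0$ this says $\ell^2\le4(1-L^{-2})$ in case (i), and $\ell^2\le4(1-(1+L^2)^{-1})$ in case (ii). By compactness of $[0,2]$, a small enough $\tau$ forces $\ell^2\le4(1-L'^{-2})$. The angle between $v_i$ and $w_i$ is then at most $2\arccos(1/L')$.

Let $U_i$ be the projection of $U$ to the first $i$ coordinates. By Theorem 1, each fibre of $U_i\to U_{i-1}$ has measure at most $\sigma(L')$. Fubini's theorem finishes the proof. ∎

**Lemma 2.** *For $L>1$, $\ N(n,d,L)\ge\sigma(L)^{-\lfloor\log_2n\rfloor}$.*

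*Proof.* Use case (i) with $k=\lfloor\log_2n\rfloor$. Add to every $\theta(v)$ the same $n-2^k$ points outside the unit ball, which does not increase $\Delta$. For each row, the set of $v$ such that $x(v)$ gets that row satisfies the hypothesis of Lemma 4. These sets cover $(S^{d-1})^k$, so $N\sigma(L')^k\ge1$. Let $L'$ decrease to $L$. ∎

The upper bound needs two intermediate results. Until the end of its proof, fix $L\ge32$ and put $\alpha=1+10^6\gamma$.

A *marked measure* $(x,\mu)$ is a finitely supported positive measure with a chosen atom $x$. Its *share* is $\mu(\{x\})/\mu(\mathbb R^d)$, and we write $m(r)=\mu(B(x,r))$. Primes denote the quantities belonging to a second marked measure $(y,\mu')$, and $D=|x-y|$.

Two measures are *$\delta$-close* if, for every set $S$,
$$\mu(S)\le e^\delta\mu'(S+B(0,\delta))\quad\text{and}\quad\mu'(S)\le e^\delta\mu(S+B(0,\delta)).$$

The first result constructs one random row. The event $G(x,\mu)$ means that this row is responsible for $x$.

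**Lemma 5.** *On a single probability space there are events $G(x,\mu)$, one for each marked measure in the unit ball, such that:*

1. $\Pr G(x,\mu)\ge\mathrm{share}^\alpha$*;*
2. *$G(x,\mu)$ and $G(y,\mu')$ are disjoint if $D>0$ and $\mu,\mu'$ are $(2D/L)$-close.*

*Proof.* **Sampling.** For $j\ge1$, let $\varphi_j$ be the probability density on $\mathbb R^d$ proportional to $e^{-2^j|v|}$. Take independent Poisson processes $\Pi_j$ of unit intensity on $\mathbb R^d\times(0,\infty)$. Given $\mu$, define $V_1,V_2,\dots$ in turn. Put
$$p_j(v)=\int\varphi_j(v-z)\prod_{i<j}\varphi_i(V_i-z)\,d\mu(z),$$
and give $(v,t)\in\Pi_j$ the score $t/p_j(v)$. Let $V_j$ be the location with the least score. Let $E_j$ be the logarithm of the ratio of the second least score to the least.

Given the earlier rounds, the scores form a homogeneous Poisson process, and their locations are independent with density proportional to $p_j$. This has two consequences:

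- The $E_j$ are independent standard exponentials, independent of the sequence $(V_j)$.
- The sequence $(V_j)$ has the law of $(Z+\xi_j)$, where $Z$ is drawn from the normalisation of $\mu$ and the $\xi_j\sim\varphi_j$ are drawn independently. In particular, $V_j\to Z$ almost surely.

**The events.** For $R\in2^{\mathbb Z}$ and $j\ge1$, put
$$H_R=\log\frac{m(64R)}{m(R)},\qquad S_R=\{z:6R\le|z-x|\le18R\},\qquad\delta_R=\frac{32R}L,\qquad u=\frac{2^jR}{\gamma L}.$$
Then $\delta_R\le R$, and
$$\sum_RH_R=6\log\frac1{\mathrm{share}},\qquad\frac{\mu(S_R)}{m(18R)}\le1-\frac{m(R)}{m(18R)}\le H_R.\tag{1}$$

Call $R$ *alert* in round $j$ if one of the following holds.

(a) $u\le16H_R$.

(b) $j\ge2$, and the pairs $(z,z')\in B(x,R)\times S_R$ satisfying
$$|V_{j-1}-z'|\le|V_{j-1}-z|+\delta_R\tag{2}$$
have $\mu\otimes\mu$-mass at least $\frac14e^{-u/16}m(R)\,m(18R)$.

Define the margin
$$w_j=\sum_{R\text{ alert}}2^{j+2}\delta_R=128\gamma\sum_{R\text{ alert}}u.$$
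Let $G(x,\mu)$ be the event that all rounds are well defined, $V_j\to x$, and $E_j>w_j$ for all $j$.

**Part 1.** Condition on $Z=x$, and write $\xi=V_{j-1}-x$ and $\kappa=2^{j-1}$. Fix $(z,z')\in B(x,R)\times S_R$. Squaring (2) gives
$$2\langle\xi,z'-z\rangle+2\delta_R|\xi|\ge36R^2-R^2-2\delta_RR-\delta_R^2\ge32R^2.$$
Let $\mathbf e$ be the direction of $z'-z$. As $|z'-z|\le19R$, inequality (2) implies
$$\langle\xi,\mathbf e\rangle\ge R/4\quad\text{or}\quad|\xi|\ge LR/4.$$

For $0\le s<1$, the standard moment generating functions of this distribution are
$$\mathbb E\,e^{s\kappa\langle\xi,\mathbf e\rangle}=(1-s^2)^{-(d+1)/2},\qquad\mathbb E\,e^{s\kappa|\xi|}=(1-s)^{-d}.$$
The first is at most $3$ at $s=1/\sqrt d$, and the second is at most $4$ at $s=1/d$. Now $\kappa R=u\gamma L/2$ and $\gamma L=\max\{\sqrt d,d/L\}$. By Markov's inequality, (2) has probability at most $7e^{-u/8}$.

A second use of Markov's inequality, together with (1), shows that (b) has probability at most $28e^{-u/16}H_R$.

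For fixed $R$, the value of $u$ doubles from round to round. The values satisfying (a) therefore sum to at most $32H_R$, and $\sum_jue^{-u/16}\le32$. Hence
$$\mathbb E\Big[\sum_jw_j\,\Big|\,Z=x\Big]\le128\gamma\,(32+28\cdot32)\sum_RH_R\le10^6\gamma\log\frac1{\mathrm{share}}.$$
By Jensen's inequality,
$$\Pr G(x,\mu)=\mathrm{share}\cdot\mathbb E\big[e^{-\sum_jw_j}\,\big|\,Z=x\big]\ge\mathrm{share}^\alpha.$$

**Part 2.** Suppose both events occur. Choose $R\in2^{\mathbb Z}$ with $8R\le D<16R$, and put $\delta=\delta_R\le\frac14$. The measures are $\delta$-close, and $B(y,R+\delta)\subset S_R$. We show by induction that $V_j=V'_j$ for all $j$, which contradicts $x\ne y$.

Assume the rounds before $j$ agree. We claim that $R$ is alert in round $j$ for at least one of the two marked measures. Suppose (a) fails for both.

If $m(R)\le m'(R)$, then $m(64R)\ge m(R)+e^{-\delta}m'(R)$, so $H_R>\frac12$. Otherwise $H'_R>\frac12$, by symmetry. Thus $u>8$, and so $j\ge2$.

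Give $B(x,R)\times B(y,R)$ the measure $\mu\otimes\mu'$. Exchanging the two marked measures if necessary, we may assume that pairs $(z,z')$ with $|V_{j-1}-z'|\le|V_{j-1}-z|$ carry at least half the mass. Apply closeness in the variable $z'$ for each fixed $z$. The mass in (b) is then at least $\frac12e^{-\delta}m(R)m'(R)$. Moreover,
$$m'(R)=e^{-H'_R}m'(64R)\ge e^{-u/16}e^{-\delta}m(18R).$$
Since $e^{-2\delta}\ge\frac12$, condition (b) holds. This proves the claim.

It follows that $E_j$ or $E'_j$ exceeds $2^{j+2}\delta$. The logarithm of the integrand defining $p_j(v)$ is $(2^{j+1}-2)$-Lipschitz in $z$. Applying closeness to its superlevel sets gives
$$|\log p_j(v)-\log p'_j(v)|\le2^{j+1}\delta\quad\text{for all }v.$$
So the same point of $\Pi_j$ has the least score for both measures, and $V_j=V'_j$. ∎

Next we reduce to finitely many events. Say that two measures of equal mass are *matched within $\delta$* if they have a coupling supported on pairs at distance at most $\delta$.

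We also need to cut out part of a measure. Let $\psi(z)=z$ for $|z|\le1$, let $\psi(z)=(2-|z|)z/|z|$ for $1\le|z|\le2$, and let $\psi(z)=0$ otherwise. This map is $1$-Lipschitz. If $\mu(B(o,3T))\le q$, the *$(o,T,q)$-localisation* of $\mu$ is obtained by pushing $\mu|_{B(o,3T)}$ forward under $z\mapsto\psi((z-o)/T)$ and adding mass at the origin until the total is $q$. A mark $x\in B(o,T)$ becomes $(x-o)/T$.

We use the following property.

> (∗) If $\mu,\mu'$ are matched within $\delta\le T$ and both have $(o,T,q)$-localisations, then these are matched within $\delta/T$.

To see this, discard from the coupling the pairs whose first point is outside $B(o,3T)$. Both points of such a pair map to the origin. Push the remaining pairs forward and add mass at $(0,0)$ until the total is $q$.

**Lemma 6.** *Let $c_0=\frac12e^{-3\alpha}$. For each integer $K\ge2$ there is a probability space with a finite family $\mathcal G$ of events, and a choice of $G\in\mathcal G$ for each marked probability measure on $\mathbb R^d$ of share at least $1/K$, such that:*

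1. $\Pr G\ge c_0\,\mathrm{share}^\alpha$*;*
2. *$G$ and $G'$ are disjoint if $D>0$ and $\mu,\mu'$ are matched within $3D/(2L)$.*

*Proof.* Let $M$ be an integer, large in terms of $d,L,K$, and put $\varepsilon=2^{-M}$.

**Seeds.** A *seed* consists of independent uniform choices
$$\omega\in\{0,\dots,M-1\},\qquad\zeta\in\{0,\tfrac1M,\dots,\tfrac{M-1}M\}^d.$$
Its *boundaries* are the numbers $T\in2^{\omega+M\mathbb Z}$. The *$T$-grid* consists of the cubes $(T/\sqrt d)(\zeta+z+[0,1)^d)$ with $z\in\mathbb Z^d$.

A *breakpoint* of $(x,\mu)$ is a radius $\rho>0$ at which $\lfloor K^2m(\cdot)\rfloor$ jumps. There are at most $K^2$ of them. Call the seed *good* if, for each breakpoint $\rho$:

- no boundary lies in $[\rho/M^2,M^2\rho]$;
- for the least boundary $T>\rho$, the ball $B(x,2T/M^2)$ lies in one cube of the $T$-grid.

For a given breakpoint, these conditions fail with probability $O_d(\log M/M)$. So the seed is good with probability at least $\frac12$.

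**The events.** Fix a good seed. Call a boundary $T$ *active* if $m(T)-m(\varepsilon T)\ge1/K$. There are at most $K$ active boundaries, and they have distinct values of
$$q_T=\frac{\lfloor K^2m(T)\rfloor+1}{K^2}.$$
Goodness gives $m(4T)<q_T\le m(T)+K^{-2}$.

Fix a finite $\varepsilon$-net $P$ of the unit ball. For each active $T$, let $o$ be the centre of the cube of the $T$-grid containing $x$, and form the $(o,T,q_T)$-localisation. Round it in three steps.

1. Move the mark, and all mass within $\varepsilon$ of it, to a net point nearest the mark. Move every other atom to a nearest net point.
2. Add mass $K^{-2}/|P|$ at every net point.
3. Round each weight up to an integer power of $e^\varepsilon$.

Only finitely many marked measures can result. The mark has mass at least $m(\varepsilon T)$. Since $m(T)\ge1/K$, the total mass is at most
$$e^\varepsilon(m(T)+2K^{-2})\le e^{3/K}m(T).$$

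Our probability space consists of the seed and, for each possible value of $q_T$, an independent copy of the space of Lemma 5. Let $G$ be the event that the seed is good and that, for each active $T$, the event of the rounded measure occurs in copy $q_T$. Finitely many events $G$ arise in this way.

**Part 1.** The product of $m(\varepsilon T)/m(T)$ over all boundaries equals the share, and each factor is at most one. Given a good seed, $G$ therefore has probability at least
$$\prod_{T\text{ active}}\Big(e^{-3/K}\frac{m(\varepsilon T)}{m(T)}\Big)^\alpha\ge e^{-3\alpha}\,\mathrm{share}^\alpha.$$

**Part 2.** Fix a seed that is good for both marked measures. The mass matched to $y$ shows that $m(2D)-m(D/2)\ge1/K$, and likewise for $m'$. So $(x,\mu)$ has a breakpoint in $(D/2,2D]$. The least boundary $T$ above it satisfies
$$M^2\varepsilon/2<D/T<2/M^2.$$

Hence $T$ is active for both marked measures, and $x,y$ lie in the same cube of the $T$-grid. Also $m(T/2)\le m'(T)\le m(2T)$, so goodness gives $q_T=q'_T$.

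By (∗), the rounded measures are $\big(\frac{3D}{2LT}+4\varepsilon\big)$-close. Their marks are at least $D/T-2\varepsilon$ apart. Since $\varepsilon<2D/(M^2T)$, part 2 of Lemma 5 applies when $M$ is large. Their events in copy $q_T$ are therefore disjoint. ∎

**Lemma 3.** *For fixed $d$ and $L\ge32$, $\ N(n,d,L)\le n^{\alpha+o(1)}$.*

*Proof.* Fix an integer $p\ge1$, put $\Lambda=8L$, and fix an integer $W\ge64\sqrt d\,\Lambda^p+1$. Let $K$ be a large power of two. We apply Lemma 6 with $2K$ in place of $K$.

**Stages.** Regard a marked set $(x,\theta)$ as a marked counting measure. We define radii $\infty=r_0>r_1>\dots>r_J$. Write $h_i$ for the largest power of two not exceeding $m(r_i)$, and stop at the first $J$ with $h_J\le K$.

Suppose $h_{i-1}>K$. Let $\rho_i$ be the least radius with $m(\rho_i)\ge h_{i-1}/K$, so that $0<\rho_i\le r_{i-1}$. Let $r_i$ be the element of $2^{\mathbb Z}$ in $(\rho_i/32,\rho_i/16]$. Then $h_i<h_{i-1}/K$, so $J\le\log_Kn$.

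Put $\bar m_i(r)=m(\min\{r,r_{i-1}\})$. For $r\ge32r_i$, this lies in $[h_{i-1}/K,\,2h_{i-1})$. By pigeonhole, we can choose $s_i\in\{32\Lambda^lr_i:0\le l<p\}$ with
$$g_i:=\bar m_i(\Lambda s_i)\le(2K)^{1/p}\,\bar m_i(s_i).$$
The integer $t_i=\lfloor g_i/h_i\rfloor$ satisfies
$$\frac{h_{i-1}}{Kh_i}\le t_i\le\frac{2h_{i-1}}{h_i}.\tag{3}$$
Let $Q_i$ be the cube containing $x$ in the standard grid of half-open cubes of diameter $r_i/4$.

The *label* of $(x,\theta)$ records $J$ and, for $1\le i\le J$:

- the numbers $h_i$ and $t_i$;
- the residue of $\log_2r_i$ modulo $W$;
- the residues modulo $W$ of the $d$ integer indices of $Q_i$.

**Events.** Set $s_{J+1}=0$. For $1\le i\le J+1$, form a marked probability measure from $\theta$ as follows. Move all points within $\min\{s_i,r_{i-1}\}$ of $x$ onto $x$. If $i\ge2$, take the $(o,r_{i-1}/4,2h_{i-1})$-localisation, where $o$ is the centre of $Q_{i-1}$. This is defined because $m(r_{i-1})<2h_{i-1}$. Finally, normalise.

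The share is at least $\bar m_i(s_i)/(2h_{i-1})\ge1/(2K)$, so Lemma 6 supplies an event $G_i\in\mathcal G$. With $\beta=\alpha-1+1/p$, we have
$$\Pr G_i\ge\frac{c_0}2(2K)^{-\beta}\,\frac{t_ih_i}{h_{i-1}}\quad(i\le J),\qquad\Pr G_{J+1}\ge c_0(2K)^{-\alpha}.$$
Let $\eta\le1$ be the product of these lower bounds. It depends only on the label.

**The assignment.** For a fixed label, there are at most $|\mathcal G|^{J+1}$ products $G_1\times\dots\times G_{J+1}$. Each has probability at least $\eta$ in the product space. By random sampling and a union bound, some list of
$$\big\lceil\eta^{-1}\big((J+1)\log|\mathcal G|+1\big)\big\rceil=O(\eta^{-1}\log n)$$
points meets all of them, where the implied constant does not depend on $n$ or on the label. The row of $(x,\theta)$ is its label together with a point of that list lying in $G_1\times\dots\times G_{J+1}$.

**Counting rows.** The $h_i$ are distinct powers of two below $n$, and $J\le\log_Kn$. So there are at most $(e\log_2K)^{\log_Kn}$ sequences $(h_1,\dots,h_J)$. For each of them, $\prod_ih_{i-1}/h_i\le n$. The sum of $1/t_i$ over the range (3) is at most $1+\log2K$.

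Summing over labels, the number of rows is at most
$$O(n\log n)\cdot\Big[2c_0^{-1}W^{d+1}(2K)^\beta(1+\log2K)\,e\log_2K\Big]^{\log_Kn}.$$
Neither $c_0$ nor $W$ depends on $K$. As $K\to\infty$, the exponent of $n$ therefore tends to $1+\beta=\alpha+1/p$. Since $p$ is arbitrary, it remains only to prove stability.

**Stability.** Suppose $(x,\theta)$ and $(y,\theta')$ get the same row, but $\delta:=\Delta(\theta,\theta')<D/L$. Fix a matching attaining $\delta$. We show by induction on $i\le J$ that $r_i=r'_i$ and $Q_i=Q'_i$, which implies $D\le r_i/4$. There is nothing to prove for $i=0$.

Let $1\le i\le J+1$, and assume the statement for $i-1$. Suppose $s_i$ and $s'_i$ were both at most $D/(4L)$. After points are moved onto the marks, the two measures would be matched within $3D/(2L)$. By (∗) and Lemma 6, the events $G_i$ and $G'_i$ would be disjoint. But the common row supplies a point in both. Hence
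$$D<4L\max\{s_i,s'_i\}.\tag{4}$$

Let $i\le J$, and assume by symmetry that $r_i\ge r'_i$.

If $r_i=r'_i$, then (4) gives $D<16\Lambda^pr_i$. The indices of $Q_i$ and $Q'_i$ thus differ by less than $W$ in each coordinate. They agree modulo $W$, so $Q_i=Q'_i$, as required.

Otherwise $r'_i\le2^{-W}r_i$, so $\rho'_i\le\Lambda s'_i\le r_i$. The radii $\rho_i$ and $\rho'_i$ are defined by the same mass threshold, so
$$16r_i\le\rho_i\le\rho'_i+D+\delta.$$
This gives $D\ge7r_i$. The partners of the points of $\theta'\cap B(y,\Lambda s'_i)$ therefore lie outside $B(x,r_i)$ and inside $B(x,2D)$.

By (4) and the induction hypothesis, $2D\le\min\{\Lambda s_i,r_{i-1}\}$. Thus
$$g_i\ge m(r_i)+m'(\Lambda s'_i)\ge h_i+g'_i,$$
which contradicts $t_i=t'_i$. This completes the induction.

Finally, (4) at $i=J+1$ reads $D<0$, which is impossible. So the assignment is $L$-stable. ∎

**Corollary 1.** *If $n$ is a power of two, then $N(n,2,\sqrt2)=n^2$.*

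*Proof.* On the circle $\sigma(\sqrt2)=\frac14$, so Lemma 2 gives $N\ge n^2$. For the upper bound, let row $(i,j)$ consist of the $i$-th smallest first coordinate and the $j$-th smallest second coordinate. Order statistics are $1$-Lipschitz for $\Delta$, so each row is $\sqrt2$-Lipschitz. Every element appears as a row. ∎

**Corollary 2.** *With $n$ outputs, the expected fraction of elements recovered can be forced down to $n^{-\gamma/10}$, and $n^{-C\gamma}$ is attainable, in the sense of Section 2.*

*Proof.* Let $n=2^k$ and use case (ii) of Lemma 4, with $v$ uniform on $(S^{d-1})^k$. Put $A=2\log_2(1/\tau)$, so that $n^{-A}\le\tau^{k+1}$. For each row $F_j$, the set of $v$ with $|F_j(\theta(v))-x(v)|\le n^{-A}$ satisfies the hypothesis of that lemma.

Doubling $L$ divides $\gamma$ by at most four. By Lemma 1, $x(v)$ is therefore recovered with probability at most
$$n\,\sigma(2L)^k\le n^{-\gamma/10}.$$
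Changing the signs of the $v_i$ preserves both the law of $v$ and the set $\theta(v)$, and it moves $x(v)$ through all the elements. So this probability equals the expected fraction recovered.

For the converse, extend the assignment of Theorem 2 to a map with $N\le n^{1+C\gamma}$ rows and $L$-Lipschitz entries. Keep $n$ of the rows, chosen uniformly at random. Each element is recovered with probability at least $n/N$, so some choice of rows attains the bound. ∎
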